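\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\jet}{\operatorname{jet}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Embedding Nonstationary Multivariate Gaussian Random Fields into the Hypertorus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to model a nonstationary random field is to map its domain into a larger space over which the field becomes stationary. We prove that a very wide class of models admits such a representation exactly, provided a sphere is allowed among the factors of the larger space. The class consists of the elliptic fields, and contains the smoothly varying Mat\'ern, SPDE and coregionalization models of constant smoothness. Over a compact subset of any manifold, every scalar elliptic field with unit variance is the restriction, along a smooth embedding, of a componentwise isotropic field over a hypertorus. A multivariate version allows each component its own smoothness. \\
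We also show that the variogram of every elliptic field is the restriction of the variogram of a stationary field over a Euclidean space. Finally, we prove that for covariances the sphere can be neither removed nor bounded in dimension, and that no smooth embedding can produce continuously varying smoothness.
\end{abstract}

\section{Introduction}

\subsection{Context}

Stationarity and isotropy give a covariance function a spectral representation, and most of spatial statistics relies on it. Data rarely have these symmetries. Since \cite{SG}, a leading remedy has been to write the observed field as $Z(x)=W(\Theta(x))$, where $W$ has the symmetries and the map $\Theta$ carries the nonstationarity. The field $Z$ is then called \emph{reducible}. When $\Theta$ takes values in a space of higher dimension, the method is known as \emph{dimension expansion} \citep{BSZ}.

\cite{BPP} develop the spectral theory of multivariate Gaussian fields over the generalized product spaces $\S^{d_1}\times\S^{d_2}\times\R^d$. They end by asking how anisotropy and reducibility should be treated over these spaces. We take up the question of which fields are reducible to them.

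The answer is that they are universal for the usual models of constant smoothness, whereas Euclidean spaces are not. It parallels the theorem of \cite{Nash}, according to which every Riemannian metric is the restriction of a homogeneous one. Here a function of two points has to be matched, and the ambient function has to be positive definite.

\subsection{Literature}

Reducibility by a bijection of the domain is characterized, under differentiability assumptions, by \cite{PS} for Euclidean spaces and by \cite{PSMB} for spheres. It is an exceptional property, because a function of $2n$ variables must be expressed through functions of $n$ variables.

The closest results to ours are those usually quoted in support of dimension expansion. \cite{PM} lift a field from $\R^n$ to $\R^{2n}$ so that its covariance becomes a function of the lag, and \cite{PSch} prove a related statement for Gaussian vectors. However, a function of the lags that occur in the lifted set defines a stationary field over the whole space only if it has a positive definite extension. Theorem \ref{thm:sphere} shows that in general it has none, whatever the lifting. Such extension problems are delicate even for rectangles \citep{Rudin}; see \cite{PFEP} for product spaces.

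\cite{RBTR} compare the Mat\'ern field of a manifold with the restriction of a Euclidean one, using the fact that their native spaces coincide. Their covariances generally differ. As modeling devices, sums of a stationary and a finite rank field appear in \cite{NS}, and maps that depend on the component appear in \cite{AG} and \cite{VZC}. Both devices arise in our construction. We know of no earlier theorem giving an exact representation by a field over the whole ambient space for a general class of nonstationary covariances.

\subsection{The Problems, and our Contribution}

Two questions are left open by this literature. \\
{\bf A.} Are the nonstationary models in current use restrictions of stationary or isotropic fields over a finite dimensional space? \\
{\bf B.} Which ambient spaces are needed, and which kinds of nonstationarity cannot be removed?

\smallskip\noindent
Our answers are as follows. \\
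{\bf 1.} For the elliptic fields defined in Section \ref{sec:elliptic}, \\
{\bf 1.a)} we prove exact reducibility to $\S^m\times\R^d$. In the scalar case the ambient field is componentwise isotropic over the hypertorus $\S^m\times(\S^1)^d$ (Theorem \ref{thm:main}); \\
{\bf 1.b)} we prove that Euclidean dimension expansion is exact for variograms, and hence for ordinary kriging (Theorem \ref{thm:vario}). \\
{\bf 2.} We show that the sphere is needed, that its dimension is unbounded, and that some smooth covariances are not reducible at all (Theorem \ref{thm:sphere}). We also show that varying smoothness is an obstruction (Theorem \ref{thm:smooth}).

Section \ref{sec:back} collects definitions and classical tools. Section \ref{sec:results} contains the embedding theorems, and Section \ref{sec:limits} the obstructions.

\section{Background Material}\label{sec:back}

All fields are real, Gaussian and centered, and smooth means $C^\infty$. We denote by $X$ a smooth manifold of dimension $n\ge1$ without boundary, with a smooth positive density $\dd x$, and by $M$ a compact one. Inequalities between Hermitian matrices refer to the positive semidefinite order.

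\subsection{Invariant Fields over Generalized Product Spaces}

A field over a product of spheres and $\R^d$ is \emph{invariant} if its covariance is a continuous function of the dot products over the spheres and of the lag $w\in\R^d$. Radial symmetry in $w$ is not required. When there are only spheres, we call the space a hypertorus and the field \emph{componentwise isotropic}.

Let $C_k^{(m)}$ be the Gegenbauer polynomial of degree $k$ for $\S^m$, with $C_k^{(m)}(1)=1$. By \cite{BergPP} and Bochner's theorem, a scalar invariant correlation over $\T^{d_1,d_2}\times\R^d$, where $\T^{d_1,d_2}=\S^{d_1}\times\S^{d_2}$, has the form
\begin{equation}\label{eq:spectral}
C(s,r,w)=\sum_{k\in\N_0^2}C^{(d_1)}_{k_1}(s)\,C^{(d_2)}_{k_2}(r)\int_{\R^d}\cos\langle\omega,w\rangle\,\eta_k(\dd\omega),
\end{equation}
with symmetric nonnegative measures $\eta_k$ whose masses sum to one.

A $p$-variate field $Z$ is \emph{reducible} over $D\subset X$ to a given product space if there are a $p$-variate invariant field $W$ over that whole space and maps $\Theta_1,\dots,\Theta_p$ from $D$ into it, such that $\{Z_i(x)\}_{i,x}$ and $\{W_i(\Theta_i(x))\}_{i,x}$ have the same law.

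For $\Psi:M\to\R^q$ and a function $R$ on $\R^q$, we write
$$\Psi^*R(x,y)=R\big(\Psi(x)-\Psi(y)\big).$$
Periodic means $2\pi$-periodic in each coordinate, and we then write $R(w)=\sum_{k\in\Z^q}\widehat R(k)e^{\ii\langle k,w\rangle}$. A real matrix valued $R$ with summable coefficients is a stationary covariance if and only if $\widehat R(k)\ge0$ for all $k$.

\subsection{Background from Harmonic Analysis}

For $\mu>0$, let $I^\mu$ be the class of real kernels on $X\times X$ that are smooth off the diagonal and that, in local coordinates and up to a smooth function, have the form
\begin{equation}\label{eq:symbol}
\int_{\R^n}e^{\ii\langle x-y,\xi\rangle}a(x,\xi)\,\dd\xi,\qquad
|\partial_x^\alpha\partial_\xi^\beta a|\le C_{\alpha\beta}(1+\|\xi\|)^{-n-\mu-|\beta|}.
\end{equation}
These are the real kernels of pseudodifferential operators of order $-n-\mu$. We use their standard calculus \citep[Section 18.1]{Hor}.

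Such a kernel has \emph{local spectrum} $\sigma$ if $\sigma(x,\xi)$ is smooth for $\xi\ne0$, is homogeneous of degree $-n-\mu$ in $\xi$, and, for $\|\xi\|\ge1$, the difference $a-\sigma$ satisfies the bounds in \eqref{eq:symbol} with some larger $\mu$. The measure $\sigma(x,\xi)\,\dd\xi$ on $T_x^*X$ does not depend on the coordinates. Neither does
$$[\sigma(x),u]=\int_{\|\xi\|=1}u(\xi)\,\sigma(x,\xi)\,\dd S(\xi)$$
when $u$ is continuous and homogeneous of degree $\mu$. A real local spectrum is even in $\xi$. When $\mu$ is an even integer, the \emph{moment form} of $\sigma$ at $x$ is the polynomial $h\mapsto[\sigma(x),\langle h,\cdot\rangle^\mu]$ on $T_xX$. We call $\sigma$ \emph{balanced} if $\mu$ is not an even integer or if all its moment forms vanish.

Let $\mathcal A^\mu$ be the Fr\'echet space of continuous real kernels on $M\times M$ that are smooth off the diagonal and satisfy, in local coordinates,
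\begin{equation}\label{eq:conormal}
|\partial_x^\alpha\partial_h^\beta E(x,x-h)|\le C_{\alpha\beta}\|h\|^{\mu-|\beta|}.
\end{equation}
Equivalently, $E$ is $O(\operatorname{dist}(x,y)^\mu)$ and stays so under repeated differentiation along vector fields tangent to the diagonal.

\begin{lemma}\label{lem:back}
Let $\mu>0$, and let $\Psi$ be a smooth embedding of $M$ into the closed unit ball of $\R^q$.

(i) If $\mu\notin\N$, every kernel in $I^\mu$ is the sum of a smooth kernel and a kernel in $\mathcal A^\mu$.

(ii) There is a continuous linear map $\sigma\mapsto E_\sigma\in\mathcal A^\mu$, defined on real, even, balanced spectra, such that $E_\sigma\in I^\mu$ has local spectrum $\sigma$.

(iii) Let $f$ be real, even, smooth on $\R^q\setminus\{0\}$ and homogeneous of degree $-q-\mu$, and put $R_f(w)=\sum_{k\ne0}f(k)e^{\ii\langle k,w\rangle}$. Then $\Psi^*R_f\in I^\mu$. Its local spectrum $\sigma$ is the image of $f\,\dd\omega$ under $\dd\Psi_x^\top$, so that
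\begin{equation}\label{eq:push}
[\sigma(x),u]=\int_{\|\omega\|=1}u(\dd\Psi_x^\top\omega)\,f(\omega)\,\dd S(\omega).
\end{equation}

(iv) For all distributions $u$ on $M$, with both sides allowed to be infinite,
$$\sum_{k\in\Z^q}(1+\|k\|)^{-q-\mu}\big|\langle u,e^{-\ii\langle k,\Psi\rangle}\rangle\big|^2\asymp\|u\|^2_{H^{-(n+\mu)/2}(M)}.$$
\end{lemma}

\noindent{\bf Proof.} For (i) and (ii) we work in charts and use a partition of unity.

(i) Subtract from \eqref{eq:symbol} its Taylor polynomial of degree $\lfloor\mu\rfloor$ in $h=x-y$. For $|\beta|>\mu$, \eqref{eq:conormal} is the usual kernel estimate \citep[Chapter VI, Section 4]{EStein}. The other cases follow by integration along rays.

(ii) Cut $\sigma$ off near $\xi=0$ and use polar coordinates in \eqref{eq:symbol}. Up to a smooth kernel that depends continuously on $\sigma$, we get
$$c_\mu\int_{\|\xi\|=1}G_\mu(\langle h,\xi\rangle)\,\sigma(x,\xi)\,\dd S(\xi),$$
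where $G_\mu(t)=t^\mu\log|t|$ if $\mu\in2\N$ and $G_\mu(t)=|t|^\mu$ otherwise. This function is smooth for $h\neq0$, with derivatives controlled by those of $\sigma$. If $\sigma$ is balanced, it is homogeneous of degree $\mu$ in $h$, and \eqref{eq:conormal} follows.

(iii) By Poisson summation, $R_f$ differs on $\|w\|<2\pi$ by a smooth function from the Fourier transform of $f$ cut off near the origin. In particular, it is smooth there except at $0$. Near the diagonal, write $\Psi(x)-\Psi(y)=B(x,y)(x-y)$, with $B$ smooth and injective and $B(x,x)=\dd\Psi_x$. Integration over the fibers of $\omega\mapsto B^\top\omega$ gives \eqref{eq:symbol} with a smooth amplitude $a(x,y,\xi)$ that is homogeneous for large $\xi$. Its value at $y=x$ is the local spectrum. To get \eqref{eq:push}, integrate $u(\xi)\varphi(\|\xi\|)$ in polar coordinates on both sides, with $\int_0^\infty\varphi(t)\,\dd t/t=1$.

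(iv) This is the dual of the trace theorem: restriction maps $H^{(q+\mu)/2}$ of the torus boundedly to $H^{(n+\mu)/2}(M)$, and it has a bounded right inverse that sends smooth functions to smooth functions. \hfill$\Box$

\subsection{Elliptic Gaussian Fields}\label{sec:elliptic}

Fix $\nu_1,\dots,\nu_p>0$ and put $\mu_{ij}=\nu_i+\nu_j$. For a $p\times p$ matrix kernel $E$, set $E^\dagger(x,y)=E(y,x)^\top$ and
$$Q_E(u)=\iint u(x)^\top E(x,y)\,u(y)\,\dd x\,\dd y .$$
We call $E$ \emph{symmetric} if $E^\dagger=E$. A $p$-variate field over $X$ with covariance $K$ is \emph{elliptic}, with smoothness $(\nu_1,\dots,\nu_p)$, if
\begin{enumerate}
\item[(E1)] each $K_{ij}$ belongs to $I^{\mu_{ij}}$ and has a local spectrum $\sigma_{ij}$;
\item[(E2)] the matrix $\sigma(x,\xi)$ is real and strictly positive definite for $\xi\ne0$;
\item[(E3)] $Q_K(u)>0$ for every nonzero smooth $u$ with compact support.
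\end{enumerate}
The name is borrowed from \cite{BJR}. A scalar elliptic field is \emph{of Mat\'ern type} if $\sigma(x,\xi)=b(x)\|\xi\|_g^{-n-2\nu}$ for a Riemannian metric $g$ and a smooth $b>0$. A conformal change of $g$ then gives
\begin{equation}\label{eq:materntype}
\sigma(x,\xi)=(\det g_x)^{-1/2}\|\xi\|_g^{-n-2\nu}.
\end{equation}

The following are examples. Here $\mathcal M_\nu$ is the Mat\'ern correlation function.

{\bf 1.} The kernel $\mathcal M_\nu(\|\iota(x)-\iota(y)\|)$, for a smooth embedding $\iota$ into a Euclidean space, is of Mat\'ern type. This follows from the computation in Lemma \ref{lem:back}(iii) and the positivity of the spectral density.

{\bf 2.} The model of \cite{Pac}, with smooth matrices $\Sigma_x$, is proportional to
$$(\det\Sigma_x\det\Sigma_y)^{1/4}\int_{\R^n}e^{\ii\langle x-y,\xi\rangle}\big(1+\tfrac12\xi^\top(\Sigma_x+\Sigma_y)\xi\big)^{-\nu-n/2}\dd\xi,$$
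and is of Mat\'ern type. To check (E3), write the power as a Gamma integral. Then $Q_K(u)=0$ forces $\int u(x)(\det\Sigma_x)^{1/4}e^{\ii\langle x,\xi\rangle-t\xi^\top\Sigma_x\xi}\,\dd x=0$ for all $\xi$ and all $t>0$. Letting $t\to0$ gives $u=0$.

{\bf 3.} Consider $(\kappa^2-\operatorname{div}H\nabla)^\beta Z=$ white noise over $M$ \citep{LRL}, with smooth positive $\kappa$ and $H$ and with $\beta>n/4$. By \cite{Seeley}, the solution is of Mat\'ern type, with $\nu=2\beta-n/2$.

{\bf 4.} The parsimonious multivariate Mat\'ern model \citep{GKS} is elliptic when its spectral density is nonsingular. Ellipticity is preserved by diffeomorphisms, by sums of covariances with the same smoothness, and by smooth positive rescalings of the components. If the $\nu_i$ are equal, it is also preserved by $Z(x)\mapsto A(x)Z(x)$ with $A$ smooth and invertible.

\smallskip
Put $\mathcal H=\bigoplus_{i}H^{-n/2-\nu_i}(M)$. An elliptic covariance over $M$ satisfies
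\begin{equation}\label{eq:coercive}
Q_K(u)\asymp\|u\|_{\mathcal H}^2 .
\end{equation}
Indeed, multiply the covariance operator on both sides by $\diag\big((1-\Delta)^{n/4+\nu_i/2}\big)$. The result is nonnegative and elliptic of order zero. It is therefore Fredholm on $L^2$, with a null space made of smooth functions. By (E3), it is invertible.

\subsection{Two Theorems from Geometric Analysis}

By \cite{Nash}, every compact smooth Riemannian $n$-manifold has a smooth isometric embedding into $\R^{n(3n+11)/2}$.

We also use the Nash--Moser theorem in the following form \citep[Theorem III.1.1.3]{Ham}. Let $\mathcal P$ be a smooth tame map from an open subset of a tame Fr\'echet space into a tame Fr\'echet space. If its derivative has a smooth tame family of right inverses, then $\mathcal P$ is locally surjective. Part II of that paper shows that spaces of smooth sections of vector bundles over $M$ are tame, that tame direct summands of tame spaces are tame, and that nonlinear differential operators are smooth tame maps.

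\section{Theoretical Results}\label{sec:results}

\subsection{Embedding Theorems}

Invariant fields have constant variances, so the first result concerns standardized fields.

\begin{theorem}\label{thm:main}
Let $K$ be the covariance of a $p$-variate elliptic field over $X$ with unit variances, and let $D\subset X$ be compact. There are integers $m$ and $d$, smooth maps $\Phi_1,\dots,\Phi_p$ into $\S^m$, a smooth embedding $\Psi$ into $[-1,1]^d$, all defined near $D$, and an invariant covariance $C$ over $\S^m\times\R^d$, such that
\begin{equation}\label{eq:main}
K_{ij}(x,y)=C_{ij}\big(\langle\Phi_i(x),\Phi_j(y)\rangle,\ \Psi(x)-\Psi(y)\big),\qquad x,y\in D.
\end{equation}
Moreover:
\begin{enumerate}
\item $C_{ij}(s,w)=a_ia_js+R_{ij}(w)$, where $a_i\ge0$ and $R$ is a periodic stationary covariance.
\item If $p=1$, then $R(w)=\sum_{k\in\N_0^d}b_k\cos(k_1w_1)\cdots\cos(k_dw_d)$ with $b_k\ge0$. Thus $C$ is componentwise isotropic over the hypertorus $\S^m\times(\S^1)^d$.
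\item If $K$ is of Mat\'ern type, one can take $d\le22n^2$, whatever the smoothness.
\end{enumerate}
\end{theorem}

In particular, the field is reducible to $\T^{m,d_2}\times\R^d$ for every $d_2$. The maps $\Phi_i$ must in general depend on $i$, since otherwise the collocated correlations $K_{ij}(x,x)$ would be constant.

For variograms, neither the sphere nor the standardization is needed.

\begin{theorem}\label{thm:vario}
Let $Z$ be a $p$-variate elliptic field over $X$, and let $D\subset X$ be compact. There are a stationary $p$-variate field $W$ over a Euclidean space, with continuous periodic covariance, and smooth embeddings $\Theta_1,\dots,\Theta_p$ of a neighborhood of $D$ into that space, such that
$$\big\{Z_i(x)-Z_j(y)\big\}\quad\text{and}\quad\big\{W_i(\Theta_i(x))-W_j(\Theta_j(y))\big\},$$
indexed by $i,j\le p$ and $x,y\in D$, have the same law.
\end{theorem}

Hence the two fields have the same ordinary cokriging predictors and error variances, for every design in $D$.

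The proofs have three stages. We first write kernels that vanish on the diagonal as functions of a lag, ignoring positivity. We then build a stationary covariance that matches $K$ up to a smooth kernel and keeps a positive margin at every frequency. Finally, we replace the smooth remainder by a covariance of finite rank, and the margin absorbs the error.

Until Section \ref{sec:proofs} we work over a compact manifold $M$, embedded in $\R^{2n}$ by Whitney's theorem. Let $\mathcal S$ be the space of smooth symmetric matrix kernels, and let $\mathcal A$ be the space of symmetric matrix kernels with entries in $\mathcal A^{\mu_{ij}}$. For $k\in\Z^q$, put
$$\Lambda_q(k)=\diag\big((1+\|k\|)^{-q-2\nu_i}\big).$$

\subsection{Kernels as Functions of the Lag}

Let $\psi$ be the list of the $5n(2n+1)$ polynomials
$$x_a+x_b\quad(a\le b),\qquad x_a\pm x_ax_b,\qquad x_a\pm\|x\|^2,\qquad 1\le a,b\le2n.$$
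A smooth embedding of $M$ into the closed unit ball of $\R^q$ is \emph{separating} if its coordinates include a nonzero multiple of each of them. Lifting the domain so that a lag identifies its two sites is the idea of \cite{PM}. We need, in addition, the correct decay of the Fourier coefficients.

\begin{lemma}\label{lem:ext}
Let $\Psi:M\to\R^q$ be separating. There are a linear map $E\mapsto\widetilde E$ from $\mathcal A$ to real periodic matrix functions on $\R^q$, and a continuous seminorm $|\cdot|_{\mathcal A}$, such that $\Psi^*\widetilde E=E$ and the Fourier coefficients of $\widetilde E$ are Hermitian, with
\begin{equation}\label{eq:ext}
-|E|_{\mathcal A}\,\Lambda_q(k)\le\widehat{\widetilde E}(k)\le|E|_{\mathcal A}\,\Lambda_q(k).
\end{equation}
If $p=1$, then $\widetilde E$ is even in each coordinate.
\end{lemma}

\noindent{\bf Proof.} We work entrywise, so let $E\in\mathcal A^\mu$ be scalar. For $x,y\in\R^{2n}$, write $z=(x+y)/2$ and $h=x-y$.

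Let $\pi$ be the smooth retraction of a tubular neighborhood onto $M$. Let $\chi$ be a cutoff with compact support in that neighborhood and equal to $1$ on $M$. Let $\vartheta$ be smooth, with $\vartheta=0$ on $[0,1/2]$ and $\vartheta(1)=1$. Define
$$e(z,h)=\chi(x)\chi(y)\,\vartheta\big(\|\pi x-\pi y\|^2/\|h\|^2\big)\,E(\pi x,\pi y).$$
This equals $E(x,y)$ on $M\times M$. On its support, which is bounded, we have $\|\pi x-\pi y\|\asymp\|h\|$ and $\partial_z^\alpha\partial_h^\beta(\pi x-\pi y)=O(\|h\|^{1-|\beta|})$. By the chain rule,
\begin{equation}\label{eq:e}
|\partial_z^\alpha\partial_h^\beta e(z,h)|\le C_{\alpha\beta}(E)\,\|h\|^{\mu-|\beta|},
\end{equation}
where the $C_{\alpha\beta}$ are continuous seminorms. Let $e_+$ and $e_-$ be the even and odd parts of $e$ in $h$.

Next we recover $z$ and $h$ from the lag $w=\Psi(x)-\Psi(y)$. Writing $\delta f=f(x)-f(y)$, we have
$$\|h\|^2z_b=\sum_a\delta(x_a)\,\delta(x_ax_b)-\tfrac12\,\delta(x_b)\,\delta(\|x\|^2).$$
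By polarization, there are a symmetric matrix $A(w)$ and a vector $b(w)$, whose entries are linear combinations of $w_1^2,\dots,w_q^2$, and a linear map $l(w)$, such that at every lag
$$A(w)=hh^\top,\qquad b(w)=\|h\|^2z,\qquad l(w)=h .$$
Let $\Gamma\subset\R^q$ be the open cone where the largest eigenvalue $\lambda(w)$ of $A(w)$ is positive and simple. On $\Gamma$, put $z(w)=b(w)/\lambda(w)$, and let $h(w)$ be an eigenvector for $\lambda(w)$ of length $\lambda(w)^{1/2}$. It is defined up to sign and is locally smooth. The maps $z$ and $h$ are homogeneous of degrees $0$ and $1$.

If $C_0$ is a Lipschitz constant of $\Psi$, the directions of the nonzero lags lie in
$$\big\{\|w\|=1:\ A(w)\ge0,\ \operatorname{rank}A(w)\le1,\ \operatorname{tr}A(w)\ge C_0^{-2}\big\},$$
which is a compact subset of $\Gamma$. Take a smooth $\zeta$ on the unit sphere that equals $1$ on this set, is supported in $\Gamma$, and is even in each coordinate. Take a smooth $\rho$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Set $\widetilde E(0)=0$ and
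$$\widetilde E(w)=\rho(\|w\|)\,\zeta\Big(\frac{w}{\|w\|}\Big)\Big[e_+\big(z(w),h(w)\big)+\frac{\langle l(w),h(w)\rangle}{\lambda(w)}\,e_-\big(z(w),h(w)\big)\Big],$$
and extend periodically. The bracket does not depend on the sign of $h(w)$, and $\Psi^*\widetilde E=E$. Exchanging $x$ and $y$ in $E$ replaces $\widetilde E(w)$ by $\widetilde E(-w)$, so symmetric matrix kernels have Hermitian coefficients. If $e_-=0$, then $\widetilde E$ is even in each coordinate.

By \eqref{eq:e} and homogeneity, $|\partial^\beta\widetilde E(w)|\le C_\beta(E)\|w\|^{\mu-|\beta|}$ for $0<\|w\|\le3$. Split $\widetilde E$ smoothly into pieces supported where $\|w\|\asymp2^{-j}$, $j\ge0$, and integrate by parts $r>q+\mu$ times. This gives
$$\big|\widehat{\widetilde E}(k)\big|\le C(E)\sum_{j\ge0}2^{-j(q+\mu)}(1+2^{-j}\|k\|)^{-r}\le C'(E)(1+\|k\|)^{-q-\mu}.$$
Since $\mu_{ij}=\nu_i+\nu_j$, these entrywise bounds imply \eqref{eq:ext}. \hfill$\Box$

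\subsection{Matching the Local Spectrum}

Let $\mathcal X$ be the space of real symmetric matrices $\sigma=[\sigma_{ij}]$ of even spectra of degrees $-n-\mu_{ij}$. It is the Fr\'echet space of smooth sections of a vector bundle over the compact manifold $\mathbb PT^*M$ of cotangent lines.

Let $\Psi:M\to\R^q$ be a smooth embedding. Let $f\ge0$ be a real matrix function that is smooth on $\R^q\setminus\{0\}$ and even in each coordinate, with $f_{ij}$ homogeneous of degree $-q-\mu_{ij}$. Applied entrywise, \eqref{eq:push} defines an element of $\mathcal X$. We denote by $\mathcal C$ the convex cone of finite sums of such elements. Replacing $(\Psi,f_{ij})$ by $(t\Psi,t^{-\mu_{ij}}f_{ij})$ changes neither the element nor the positivity of $f$, so we may always assume $\|\Psi\|\le1$.

The next lemma is a localized form of the turning bands method of \cite{Math}.

\begin{lemma}\label{lem:dense}
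Every positive semidefinite $\sigma\in\mathcal X$ lies in the closure of $\mathcal C$.
\end{lemma}

\noindent{\bf Proof.} Let $T$ be a continuous linear functional on $\mathcal X$ that is nonnegative on $\mathcal C$. By the Hahn--Banach theorem, it suffices to prove $T(\sigma)\ge0$.

We first make $T$ smooth. Diffeomorphisms of $M$ act on $\mathcal X$ and preserve $\mathcal C$. Choose finitely many vector fields on $M$ whose lifts span each tangent space of $\mathbb PT^*M$; cutoffs of affine fields in charts will do. Let $\varphi_s$ be the composition of their flows at times $s=(s_1,s_2,\dots)$. For small $s$, the map $(s,\zeta)\mapsto(\zeta,\varphi_s\zeta)$ is a submersion into $(\mathbb PT^*M)^2$. Hence, if $\varrho$ is a smooth probability density supported near $0$, the operator $\sigma\mapsto\int\varrho(s)\varphi_s^*\sigma\,\dd s$ has a smooth kernel. Its composition with $T$ is nonnegative on $\mathcal C$, and tends pointwise to $T$ as the support of $\varrho$ shrinks. We may therefore assume that
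$$T(\sigma)=\sum_{i,j}\int_M[\sigma_{ij}(x),u_{ij}(x,\cdot)]\,\dd x,$$
where $u_{ij}=u_{ji}$ is continuous on $T^*M$, and even and homogeneous of degree $\mu_{ij}$ in $\xi$.

Fix $b\in\R^p$ and put $U=\sum_{i,j}b_ib_ju_{ij}$. For a smooth function $\phi$ on $M$, take
$$\Psi(x)=(\phi(x),x)\in\R^{q},\qquad f_{ij}(\omega)=b_ib_j\|\omega\|^{-q-\mu_{ij}}\beta(\omega/\|\omega\|),$$
where $q=2n+1$ and $\beta$ is a smooth probability density on the sphere that depends only on $\omega_1^2$. Let $\beta$ concentrate at $(\pm1,0,\dots,0)$. By \eqref{eq:push},
$$\int_MU(x,\dd\phi_x)\,\dd x\ge0 .$$
By mollification and bounded convergence, this also holds for Lipschitz $\phi$ with compact support in a chart. Choose
$$\phi(x)=\varepsilon\chi(x)\operatorname{dist}\big(\langle\xi,x\rangle/\varepsilon,\Z\big),$$
where $\xi\ne0$ and $\chi$ is a smooth cutoff. Then $\dd\phi=\pm\chi\xi+O(\varepsilon)$ almost everywhere. Since $U$ is even, letting $\varepsilon\to0$ gives $\int U(x,\chi(x)\xi)\,\dd x\ge0$. Let $\chi$ tend boundedly to the indicator of a ball. As $U(x,0)=0$, the integral of $U(\cdot,\xi)$ over every ball is nonnegative, so $U\ge0$.

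Thus the matrix $u(x,\xi)$ is positive semidefinite. Since $T(\sigma)$ is an integral of $\operatorname{tr}(u\sigma)$, it is nonnegative. \hfill$\Box$

\smallskip
When some $\mu_{ij}$ is an even integer, a small error in the spectrum can produce a logarithmic singularity that Lemma \ref{lem:ext} does not cover. The next result removes it.

\begin{lemma}\label{lem:log}
There are $\sigma^1\in\mathcal C$ and a continuous linear map $\Pi:\mathcal X\to\mathcal X$ such that $e-\Pi e$ has balanced entries for every $e$, and $\sigma^1+\Pi e\in\mathcal C$ for every $e$ near $0$.
\end{lemma}

\noindent{\bf Proof.} Put $q=n(3n+11)/2$. For a Riemannian metric $g$, let $s^g_\mu$ be the spectrum \eqref{eq:push} given by $f=\|\omega\|^{-q-\mu}$ and an isometric embedding of $(M,g)$ into $\R^q$. It is a fixed multiple of $(\det g)^{-1/2}\|\xi\|_g^{-n-\mu}$. Hence $s_\mu^{c^2g}=c^\mu s^g_\mu$ for each smooth function $c>0$. Nash's theorem, applied to $c^2g$, shows that
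\begin{equation}\label{eq:conf}
\big[b_ib_j\,c^{\mu_{ij}}s^g_{\mu_{ij}}\big]_{i,j}\in\mathcal C,\qquad b\in\R^p.
\end{equation}

Let $\mathsf E^{ij}$ be the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. We claim that there is $\sigma^{g,i,j}\in\mathcal C$ such that
\begin{equation}\label{eq:perturb}
\sigma^{g,i,j}+v\,s^g_{\mu_{ij}}\mathsf E^{ij}\in\mathcal C\quad\text{for all smooth $v$ with }|v|<1/2 .
\end{equation}
For $i=j$ this is immediate from \eqref{eq:conf}. For $i\ne j$, use \eqref{eq:conf} with $b_i=b_j=1$, the other entries of $b$ zero, and $c=(1+v)^{1/\mu_{ij}}$. Because $\mu_{ii}<2\mu_{ij}$, we have $c^{\mu_{ii}}<3$. We may thus add $(3-c^{\mu_{ii}})s^g_{\mu_{ii}}\mathsf E^{ii}\in\mathcal C$, and likewise for $j$. The diagonal no longer depends on $v$, which proves the claim.

On a vector space, the powers $g(h,h)^r$ of the positive definite quadratic forms span all forms of degree $2r$, since they approximate each $\langle\xi,h\rangle^{2r}$. By compactness, there are finitely many metrics $g_\ell$ whose powers of degree $\mu_{ij}$ span at every point of $M$, for every even integer $\mu_{ij}$. The moment form of $s^{g}_{\mu}$ is a positive multiple of $g(h,h)^{\mu/2}$, and a surjective bundle map has a smooth right inverse. So there are smooth functions $v_{ij\ell}$, linear and continuous in $e$, such that $\sum_\ell v_{ij\ell}s^{g_\ell}_{\mu_{ij}}$ has the same moment forms as $e_{ij}$. Put
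$$\Pi e=\sum v_{ij\ell}\,s^{g_\ell}_{\mu_{ij}}\mathsf E^{ij},\qquad\sigma^1=\sum\sigma^{g_\ell,i,j},$$
with sums over $\ell$ and over the pairs $i\le j$ with $\mu_{ij}\in2\N$. The lemma follows from \eqref{eq:perturb}. \hfill$\Box$

\begin{proposition}\label{prop:param}
Let $K$ be elliptic over $M$. There are smooth embeddings $\Psi_\ell$ of $M$ into the closed unit ball of $\R^{q_\ell}$, for $\ell=0,\dots,L$, with $\Psi_0$ separating, real periodic matrix functions $R_\ell$, a kernel $S\in\mathcal S$, and constants $c,C>0$, such that
$$K=S+\sum_{\ell=0}^L\Psi_\ell^*R_\ell,\qquad 0\le\widehat R_\ell\le C\Lambda_{q_\ell},\qquad\widehat R_0\ge c\Lambda_{q_0}.$$
If $p=1$, each $R_\ell$ is even in each coordinate. If $K$ is of Mat\'ern type, one can take $L=0$ and $q_0\le22n^2$.
\end{proposition}

\noindent{\bf Proof.} Fix a separating $\Psi_0$. Let $\sigma^0\in\mathcal C$ correspond to $\Psi_0$ and $f_0=\diag(\|\omega\|^{-q_0-2\nu_i})$, and let $\sigma$ be the local spectrum of $K$. By (E2), compactness and homogeneity, $\sigma-\varepsilon(\sigma^0+\sigma^1)\ge0$ for some $\varepsilon>0$. By Lemma \ref{lem:dense}, this difference equals $\sigma^2+\varepsilon e$, with $\sigma^2\in\mathcal C$ and $e$ as small as we wish. Hence
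$$\sigma=\big\{\sigma^2+\varepsilon(\sigma^1+\Pi e)\big\}+\varepsilon\sigma^0+\varepsilon(e-\Pi e).$$
For small $e$, the term in braces belongs to $\mathcal C$. It is then the local spectrum of a sum $\sum_{\ell=1}^L\Psi_\ell^*R_\ell$ with $R_\ell=R_{f_\ell}$, and these functions have the required bounds.

By Lemma \ref{lem:back}(ii), followed by symmetrization, $e-\Pi e$ is the local spectrum of some $E\in\mathcal A$ that depends continuously on $e$. We take $e$ so small that $|E|_{\mathcal A}\le1/2$, for the seminorm that Lemma \ref{lem:ext} attaches to $\Psi_0$. Note that this seminorm was fixed before $e$ was chosen.

The symmetric kernel
$$K-\sum_{\ell=1}^L\Psi_\ell^*R_\ell-\varepsilon\Psi_0^*(R_{f_0}+\widetilde E)$$
has zero local spectrum. Its entries thus lie in $I^{\mu_{ij}+\kappa}$ for some $\kappa>0$, which we choose so that no $\mu_{ij}+\kappa$ is an integer. By Lemma \ref{lem:back}(i), it is an element of $\mathcal S$ plus a symmetric $E'$ with entries in $\mathcal A^{\mu_{ij}+\kappa}$. Lemma \ref{lem:ext}, with $\nu_i+\kappa/2$ in place of $\nu_i$, bounds the coefficients of $\widetilde{E'}$ by a multiple of $(1+\|k\|)^{-\kappa}\Lambda_{q_0}(k)$. So the coefficients of
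$$\varepsilon(R_{f_0}+\widetilde E)+\widetilde{E'}$$
lie between $\frac\varepsilon4\Lambda_{q_0}(k)$ and $C\Lambda_{q_0}(k)$ outside some ball. Replace those inside the ball by $\Lambda_{q_0}(k)$, and call the result $R_0$. This only changes the smooth remainder. For $p=1$, every step preserves evenness in each coordinate.

Finally, suppose that \eqref{eq:materntype} holds. For small $t>0$, $g-t^2\,\dd\psi^\top\dd\psi$ is a Riemannian metric. If $\Theta$ is a Nash embedding for it, then $(t\psi,\Theta)$ is isometric for $g$. Let $\Psi_0$ be a small multiple of this map. Then $\sigma=\varepsilon\sigma^0$ for some $\varepsilon>0$, and the previous paragraph applies with $L=0$ and $E=0$. The dimension is $5n(2n+1)+n(3n+11)/2\le22n^2$. \hfill$\Box$

\subsection{Matching the Smooth Part}

The kernel $S$ need not be positive definite or of finite rank. Two more lemmas deal with it.

Put $c_t(v)=(1-\cos tv)/t^2$ and $c_0(v)=v^2/2$; this is smooth in $(t,v)$. For smooth maps $F_1,\dots,F_p$ from $M$ into a common Euclidean space, define $P_t(F)\in\mathcal S$ by
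\begin{equation}\label{eq:P}
P_t(F)_{ij}(x,y)=\tfrac12\|F_i(x)\|^2+\tfrac12\|F_j(y)\|^2-\sum_ac_t\big(F_{ia}(x)-F_{ja}(y)\big).
\end{equation}
Then $P_0(F)_{ij}(x,y)=\langle F_i(x),F_j(y)\rangle$. Concatenating coordinates gives $P_t(F,G)=P_t(F)+P_t(G)$.

\begin{lemma}\label{lem:rank}
Let $T_N\in\mathcal S$, $N\ge1$. Suppose that, for every $\R^p$-valued distribution $u$, the sequence $Q_{T_N}(u)$ is nondecreasing with limit in $[0,\infty]$. Then, for every neighborhood $\mathcal U$ of $0$ in $\mathcal S$, there are $N$ and a smooth $G$ with $T_N-P_0(G)\in\mathcal U$.
\end{lemma}

\noindent{\bf Proof.} The set $\mathcal U$ contains a ball about $0$ for some $C^r$ norm. Fix $s>r+n/2$ and $\varepsilon>0$. On $H^{-s}(M;\R^p)$, the form $Q_{T_N}$ is given by a compact self-adjoint operator $\mathsf T_N$. The sets
$$\{u:\ \|u\|_{H^{-s}}\le1,\ Q_{T_N}(u)\le-\varepsilon\}$$
are weakly compact and decreasing, and their intersection is empty. So one of them is empty, and $\mathsf T_N\ge-\varepsilon$ for that $N$.

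Let $\lambda_a$ be the finitely many eigenvalues of $\mathsf T_N$ above $\varepsilon$, with orthonormal eigenvectors $v_a$. The functions
$$(G_{1a}(x),\dots,G_{pa}(x))^\top=\lambda_a^{-1/2}\int_MT_N(x,y)\,v_a(y)\,\dd y$$
are smooth, and $Q_{P_0(G)}(u)=\sum_a\lambda_a(u,v_a)_{H^{-s}}^2$. Hence the bilinear form of $T_N-P_0(G)$ has norm at most $\varepsilon$ on $H^{-s}$. Derivatives of Dirac masses of order at most $r$ are bounded in $H^{-s}$. Evaluating the form on them gives $\|T_N-P_0(G)\|_{C^r}\le C\varepsilon$, where $C$ does not depend on $\varepsilon$ or $N$. \hfill$\Box$

\smallskip
A small smooth error belongs to $\mathcal A$ only if it vanishes to sufficient order on the diagonal. We arrange this by a higher order version of Nash's perturbation argument for free maps; see \cite{Gro} for the general method. Fix an integer $J\ge\max\mu_{ij}$. With $\mathsf e_j$ the coordinate vectors of $\R^p$ and with $\gamma>0$, put
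\begin{equation}\label{eq:free}
F^0_j(x)=\gamma\,\mathsf e_j\otimes(x^\alpha)_{|\alpha|\le J},\qquad x\in M\subset\R^{2n}.
\end{equation}

\begin{lemma}\label{lem:NM}
Fix $\gamma>0$ and a neighborhood $\mathcal V$ of $0$ in $\mathcal A$. There are an open neighborhood $\mathcal U$ of $0$ in $\mathcal S$ and $t_0>0$ such that, for all $E\in\mathcal U$ and $|t|<t_0$, some smooth $F$ satisfies
$$P_0(F^0)+E-P_t(F)\in\mathcal V .$$
\end{lemma}

\noindent{\bf Proof.} For a smooth matrix kernel $E$, let $\jet E(x)$ be the $J$-jet of $y\mapsto E(x,y)$ at $y=x$. This is a smooth section of a vector bundle over $M$, and every smooth section arises in this way. Writing $\partial_x=(\partial_x+\partial_y)-\partial_y$ shows that $\jet(E^\dagger)=\mathsf D\jet E$ for a linear differential operator $\mathsf D$ with $\mathsf D^2=1$. Thus $\mathcal Y=\jet\mathcal S$ is the range of the tame projection $(1+\mathsf D)/2$, and is a tame space.

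A kernel with $\jet E=0$ vanishes on the diagonal together with its derivatives up to order $J$. By Taylor's formula, such kernels in $\mathcal S$ embed continuously in $\mathcal A$. Choose a neighborhood $\mathcal W$ of $0$ in $\mathcal S$ such that each element of $\mathcal W+\mathcal W$ with zero jet lies in $\mathcal V$.

Consider $\mathcal P(F,t)=(\jet P_t(F),t)\in\mathcal Y\times\R$, for $F$ with the same target as $F^0$. It is a nonlinear differential operator, and hence a smooth tame map. The derivative of $\jet P_t(F)$ with respect to $F$, in the direction $V$, is $(1+\mathsf D)\mathsf L_{F,t}V$, where
$$(\mathsf L_{F,t}V)_{ij}(x)=\sum_aV_{ia}(x)\,\jet\Big[F_{ia}(x)-c_t'\big(F_{ia}(x)-F_{ja}(y)\big)\Big].$$
No derivative of $V$ appears, so $\mathsf L=\mathsf L_{F,t}$ is a map of vector bundles. At $(F^0,0)$ the bracket is $F^0_{ja}(y)$. There $\mathsf L$ is onto in each fiber, because polynomials of degree at most $J$ realize every $J$-jet.

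Let $\mathcal O$ be an open neighborhood of $(F^0,0)$ on which $\mathsf L$ remains onto and $P_0(F^0)-P_t(F)\in\mathcal W$. Fix a metric on the jet bundle. On $\mathcal O$, the derivative of $\mathcal P$ has the right inverse
$$(e,\dot t)\longmapsto\Big(\tfrac12\,\mathsf L^\top(\mathsf L\mathsf L^\top)^{-1}\big(e-\dot t\,\jet\partial_tP_t(F)\big),\ \dot t\Big),$$
since $\mathsf D$ is the identity on $\mathcal Y$. This is again a nonlinear differential operator in $(F,t,e,\dot t)$. By the Nash--Moser theorem, $\mathcal P(\mathcal O)$ is a neighborhood of $\mathcal P(F^0,0)$.

So, for all small $E\in\mathcal W$ and small $t$, there is $F$ with $(F,t)\in\mathcal O$ and $\jet P_t(F)=\jet(P_0(F^0)+E)$. The kernel $P_0(F^0)+E-P_t(F)$ then has zero jet and lies in $\mathcal W+\mathcal W$. \hfill$\Box$

\subsection{Proofs of the Embedding Theorems}\label{sec:proofs}

Both theorems come from one identity.

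\begin{proposition}\label{prop:master}
Let $K$ be elliptic over $X$, and let $D\subset X$ be compact. For every sufficiently small $t\ge0$, there are a smooth $F$, a smooth embedding $\Psi$ into $[-1,1]^d$, both defined near $D$, and a continuous periodic stationary covariance $R$ over $\R^d$, such that
\begin{equation}\label{eq:master}
K=P_t(F)+\Psi^*R\qquad\text{on }D\times D .
\end{equation}
If $p=1$, then $R$ is even in each coordinate. If $K$ is of Mat\'ern type, then $d\le22n^2$.
\end{proposition}

\noindent{\bf Proof.} We first reduce to a compact manifold. Take a compact $n$-dimensional submanifold $X_1\subset X$, possibly with boundary, whose interior contains $D$, and let $M$ be its double. Choose smooth $\chi_1,\chi_2$ on $M$ with $\chi_1^2+\chi_2^2=1$, where $\chi_1$ equals $1$ near $D$ and is supported in the interior of $X_1$. For an embedding $\iota$ of $M$ into a Euclidean space, the covariance
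$$\chi_1(x)\chi_1(y)K(x,y)+\chi_2(x)\chi_2(y)\diag\big(\mathcal M_{\nu_i}(\|\iota(x)-\iota(y)\|)\big)$$
is elliptic over $M$ and equals $K$ near $D\times D$. If \eqref{eq:materntype} holds, extend $g$ from the support of $\chi_1$ to $M$, and take $\iota$ isometric for a suitable constant multiple of $g$. The Mat\'ern kernel then has local spectrum \eqref{eq:materntype} too, and the new covariance is of Mat\'ern type. We may thus assume $X=M$.

Apply Proposition \ref{prop:param} and put $A=\sum_\ell\Psi_\ell^*R_\ell$, so that $K=S+A$. Let $A_N\in\mathcal S$ be obtained by keeping only the frequencies $\|k\|\le N$ in each $R_\ell$. For a distribution $u$, put $u_\ell(k)=\langle u,e^{-\ii\langle k,\Psi_\ell\rangle}\rangle\in\mathbb C^p$. Then $Q_{A_N}(u)$ increases to
$$\mathsf a(u)=\sum_\ell\sum_k u_\ell(k)^*\,\widehat R_\ell(k)\,u_\ell(k).$$
By Lemma \ref{lem:back}(iv), $\mathsf a(u)\asymp\|u\|^2_{\mathcal H}$, and in particular $\mathsf a(u)=\infty$ for $u\notin\mathcal H$.

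For smooth $u$ we have $Q_K(u)=Q_S(u)+\mathsf a(u)$. By \eqref{eq:coercive}, we can therefore choose $\tau\in(0,1)$, and $\gamma$ in \eqref{eq:free}, so small that
\begin{equation}\label{eq:margin}
Q_S(u)-Q_{P_0(F^0)}(u)+(1-\tau)\,\mathsf a(u)\ge0
\end{equation}
for all smooth $u$. The inequality extends to $\mathcal H$ by continuity, and it is trivial for every other distribution.

With the extension map attached to $\Psi_0$, let
$$\mathcal V=\big\{E\in\mathcal A:\ \widehat{\widetilde E}(k)\ge-\tau\widehat R_0(k)\text{ for all }k\big\}.$$
This is a neighborhood of $0$, by \eqref{eq:ext} and $\widehat R_0\ge c\Lambda_{q_0}$. Let $\mathcal U$ and $t_0$ be given by Lemma \ref{lem:NM}. By \eqref{eq:margin}, Lemma \ref{lem:rank} applies to
$$T_N=S-P_0(F^0)+(1-\tau)A_N .$$
It provides $N$ and $G$ with $T_N-P_0(G)\in\mathcal U$. As $\mathcal U$ is open, $T_N-P_t(G)\in\mathcal U$ for all small $t$. Lemma \ref{lem:NM} now gives $F^1$ such that
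$$E:=P_0(F^0)+T_N-P_t(G)-P_t(F^1)\in\mathcal V.$$
Substituting in $K=S+A$, we obtain
$$K=P_t(F^1,G)+\Psi_0^*\widetilde E+\big(A-(1-\tau)A_N\big).$$
The last term equals $\sum_\ell\Psi_\ell^*R_\ell'$, where $\widehat{R'_\ell}(k)$ is $\tau\widehat R_\ell(k)$ for $\|k\|\le N$ and $\widehat R_\ell(k)$ otherwise. Since $E\in\mathcal V$, the coefficients of $R_0'+\widetilde E$ are positive semidefinite. Thus \eqref{eq:master} holds with
$$F=(F^1,G),\quad\Psi=(\Psi_0,\dots,\Psi_L),\quad R(w_0,\dots,w_L)=\widetilde E(w_0)+\sum_{\ell=0}^LR_\ell'(w_\ell).$$
The last two assertions follow from Lemma \ref{lem:ext} and Proposition \ref{prop:param}. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{thm:main}.} Apply Proposition \ref{prop:master} with $t=0$ to a compact neighborhood of $D$. On the diagonal, $1=\|F_i(x)\|^2+R_{ii}(0)$, so $\|F_i\|$ is a constant $a_i$. Put $\Phi_i=F_i/a_i$, or take any constant map if $a_i=0$. The function $a_ia_js+R_{ij}(w)$ is a sum of two invariant covariances, and \eqref{eq:master} becomes \eqref{eq:main}. For $p=1$, the coefficients of $R$ are nonnegative and unchanged by sign changes of the coordinates of $k$. Grouping them gives the cosine series. \hfill$\Box$

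\medskip\noindent{\bf Proof of Theorem \ref{thm:vario}.} Take a small $t>0$ in Proposition \ref{prop:master}. Put $\Theta_i=(tF_i,\Psi)$, and let $W$ be the stationary field whose covariance at the lag $(v,w)$ has entries $t^{-2}\sum_a\cos v_a+R_{ij}(w)$. By \eqref{eq:P} and \eqref{eq:master},
$$\tfrac12\mathbb E\big(Z_i(x)-Z_j(y)\big)^2=\sum_ac_t\big(F_{ia}(x)-F_{ja}(y)\big)+\frac{R_{ii}(0)+R_{jj}(0)}2-\Psi^*R_{ij}(x,y).$$
The right side equals $\frac12\mathbb E\big(W_i(\Theta_i(x))-W_j(\Theta_j(y))\big)^2$. By polarization, these quantities determine the joint law of the increments. \hfill$\Box$

\section{Obstructions to Reducibility}\label{sec:limits}

Theorem \ref{thm:main} bounds the number of circles for fields of Mat\'ern type, but not the dimension of the sphere. No such bound exists, even if $d$ is arbitrary and the maps are discontinuous.

\begin{theorem}\label{thm:sphere}
Let $D\subset X$ have nonempty interior.

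(i) For all $d_1,d_2\ge1$ and $\nu>0$, there are a correlation function $K$ of Mat\'ern type with smoothness $\nu$, sites $x_1,\dots,x_N\in D$, and $\varepsilon>0$, such that
$$\max_{a,b}\big|K(x_a,x_b)-\mathbb E\,W(\theta_a)W(\theta_b)\big|\ge\varepsilon$$
for every $d$, every invariant field $W$ with unit variance over $\T^{d_1,d_2}\times\R^d$, and all points $\theta_1,\dots,\theta_N$. In particular, $K$ is not reducible to any Euclidean space.

(ii) Some smooth correlation function over $X$ is not reducible over $D$ to any space $\T^{d_1,d_2}\times\R^d$.
\end{theorem}

\noindent{\bf Proof.} (i) For $m\ge2$, uniformly in $k\ge0$ and $0\le\theta\le\pi/2$,
\begin{equation}\label{eq:gegen}
1-|C_k^{(m)}(\cos\theta)|\asymp\min(1,k^2\theta^2).
\end{equation}
For small $k\theta$, this follows from $1-C_k^{(m)}(\cos\theta)=k(k+m-1)\theta^2/(2m)+O(k^4\theta^4)$, where Bernstein's inequality bounds the remainder. For large $k\theta$, it follows from $C_k^{(m)}(\cos\theta)=O((k\theta)^{-(m-1)/2})$ \citep[Theorem 7.32.2]{Szego}. In between, each polynomial has modulus less than one, and so does their uniform Bessel limit as $k\to\infty$ \citep[Theorem 8.1.1]{Szego}.

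Call \emph{elementary} a correlation of the form $\phi=C_{k_1}^{(d_1)}(s)C_{k_2}^{(d_2)}(r)\cos\langle\omega,w\rangle$. By \eqref{eq:gegen}, and by $1-|\cos v|\asymp\operatorname{dist}(v,\pi\Z)^2$ for the cosine factors,
$$1-|\phi|\asymp\min(1,\varrho^2).$$
Here $\varrho$ is the maximum of three pseudometrics, each pulled back from a rescaled real projective space of dimension at most $\max(d_1,d_2)$. Both the implied constants and the doubling constant of $\varrho$ depend only on $(d_1,d_2)$. In a doubling space, the number of points whose mutual distances agree up to a fixed factor is bounded. Hence there is an integer $r_0\ge2$ such that, for all small $\delta>0$, no elementary correlation gives $r_0$ points mutual correlations that all lie in $[1-2\delta,1-\delta/2]$.

Choose unit vectors $v_1,\dots,v_N\in\R^{r_0}$, with $N=r_0+r_0(r_0+1)/2$, such that the first $r_0$ have mutual dot products $1-\delta$ and the matrices $v_av_a^\top$ span all symmetric matrices. Let $V$ have these columns. Then $V^\top V$ is an extreme point of the set of correlation matrices, by a classical argument \citep[see][]{LT}. Indeed, if it is the average of two correlation matrices, each has the form $V^\top BV$ with $v_a^\top Bv_a=1$ for all $a$, and so $B$ is the identity.

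Let $\mathcal E$ be the closure of the set of $N\times N$ matrices produced by elementary correlations, over all $d$ and all choices of points. By the choice of $r_0$, $V^\top V\notin\mathcal E$. Being extreme, $V^\top V$ lies outside the convex hull of $\mathcal E$, which is compact. By \eqref{eq:spectral}, this hull contains every matrix $[\mathbb E\,W(\theta_a)W(\theta_b)]$.

Take distinct sites $x_a\in D$, a smooth $F:X\to\S^{r_0-1}$ with $F(x_a)=v_a$, and an embedding $\iota$ of $X$ into a Euclidean space. For small $\lambda>0$, the correlation
$$K(x,y)=(1-\lambda)\langle F(x),F(y)\rangle+\lambda\,\mathcal M_\nu(\|\iota(x)-\iota(y)\|)$$
is of Mat\'ern type and has the stated property.

(ii) The number $N$ does not depend on $\delta$. By taking $\delta$ small, we can place all the $v_a$ in an arbitrarily small cap around a fixed unit vector $v_0\in\ell^2$. For each pair $(d_1,d_2)$, choose $N$ sites in the interior of $D$, and bump functions $\chi_a$ with $\chi_a(x_a)=1$, all supports being disjoint. Then choose the caps so small that $v_0+\sum\chi_a(v_a-v_0)$, summed over all pairs, converges in every $C^r$ norm and does not vanish. Let $F$ be its normalization. The correlation $\langle F(x),F(y)\rangle$ is smooth and contains the matrix $V^\top V$ for every pair $(d_1,d_2)$. \hfill$\Box$

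\smallskip
The smoothness of an elliptic field does not vary in space. This restriction is also intrinsic to the problem.

\begin{theorem}\label{thm:smooth}
Let $W$ be a scalar invariant field over $\T^{d_1,d_2}\times\R^d$, and let $\Theta=(\Phi_1,\Phi_2,\Psi)$ be a smooth curve in that space. Every open interval in the domain of $\Theta$ contains an open interval $I$ with the following property. For each $s>0$, the curve $W\circ\Theta$ belongs to $H^s(I';L^2(\Omega))$ either for all open intervals $I'\subset I$ or for none.
\end{theorem}

\noindent{\bf Proof.} Pass to a relatively compact interval on which each $\|\Phi_\ell'\|$ is either zero or bounded away from zero. Among its subintervals, choose $I$ so that the span $\mathsf V$ of $\Psi'(I)$ has the least dimension. Then $\Psi'(I')$ spans $\mathsf V$ for every $I'\subset I$.

Let $Y_k$ be the vector of real spherical harmonics of degree $k$, normalized to unit length. Put
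$$\phi_{k,\omega}(x)=Y_{k_1}(\Phi_1(x))\otimes Y_{k_2}(\Phi_2(x))\,e^{\ii\langle\omega,\Psi(x)\rangle}.$$
The Sobolev norms of a curve in a Hilbert space depend only on its Gram kernel. By \eqref{eq:spectral} and the addition formula, we thus have, for unit variance,
$$\|W\circ\Theta\|^2_{H^s(I')}=\sum_k\int\|\phi_{k,\omega}\|^2_{H^s(I')}\,\eta_k(\dd\omega).$$
Let $\lambda=1+\|\omega_{\mathsf V}\|+\sum k_\ell$, where $\omega_{\mathsf V}$ is the projection of $\omega$ on $\mathsf V$ and the sum runs over those $\ell$ for which $\Phi_\ell$ is not constant on $I$. Bernstein's inequality gives $\|\phi_{k,\omega}^{(j)}\|\le C_j\lambda^j$ for all $j\ge0$. Also,
$$\|\phi_{k,\omega}'\|^2=\sum_{\ell=1}^2\frac{k_\ell(k_\ell+d_\ell-1)}{d_\ell}\|\Phi_\ell'\|^2+\langle\omega,\Psi'\rangle^2,$$
so $\|\phi_{k,\omega}\|_{H^1(I')}\asymp\lambda$. Interpolation between integer orders gives $\|\phi_{k,\omega}\|_{H^s(I')}\le C\lambda^s$. The reverse bound follows by interpolating $H^1$ between $H^s$ and $H^2$ if $s<1$, and between $L^2$ and $H^s$ if $s>1$. Hence the norm of $W\circ\Theta$ is finite if and only if $\sum_k\int\lambda^{2s}\,\dd\eta_k<\infty$. This condition does not involve $I'$. \hfill$\Box$

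\smallskip
As an application, consider the Mat\'ern field with varying smoothness \citep{MStein}, whose covariance over $\R^n$ is
$$\int_{\R^n}e^{\ii\langle x-y,\xi\rangle}(1+\|\xi\|^2)^{-(n+\nu(x)+\nu(y))/2}\,\dd\xi,$$
with $\nu>0$ smooth. Along a segment $I'$ with direction $v$, we have $\|e^{\ii\langle\cdot,\xi\rangle}\|_{H^s(I')}\asymp(1+|\langle v,\xi\rangle|)^s$, and derivatives of the amplitude cost only powers of $\log(2+\|\xi\|)$. So the field lies in $H^s(I';L^2(\Omega))$ if $s<\inf_{I'}\nu$, and does not if $s>\sup_{I'}\nu$. A nonconstant $\nu$ is strictly monotone along some segment. By Theorem \ref{thm:smooth}, the standardized field is therefore reducible by a smooth map over a ball only if $\nu$ is constant there.

\section{Conclusions}

Every standardized elliptic Gaussian field is, over compact sets, an invariant field over a generalized product space observed along smooth embeddings. In the scalar case, componentwise isotropic covariances over hypertori suffice, however anisotropic or nonstationary the field is. Euclidean dimension expansion is exact for variograms, while for correlations it can fail by a fixed amount in every dimension.

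These are existence results, and several questions remain. The bound $22n^2$ has not been optimized. We assumed smooth coefficients, and a real local spectrum, which excludes cross-covariances that are asymmetric at leading order. We have not characterized the elliptic correlations that need no sphere. Nor have we addressed how to estimate the embeddings from data.

\end{document}
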